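# Greedy Approach to Submodular Function Minimization for Multiclass Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Itoko and Iwata on minimizing $z(X)-y(X)\,h(x(X))$ over the subsets $X$ of an $n$-element set, where $\boldsymbol x$ and $\boldsymbol y$ are nonnegative vectors and $h$ is nondecreasing and convex. We show that a greedy ratio rule builds a chain of $n+1$ subsets that contains a minimizer. One inequality yields both their structural theorem and their bound of $O(n^2)$ time and $O(n)$ space, where arithmetic operations and evaluations of $h$ have unit cost. The proof needs no zonotopes, line arrangements, or topological sweeping. With a known convex hull data structure, the same rule runs in $O(n\log n)$ time.

## 1 Introduction

Consider real vectors $\boldsymbol x,\boldsymbol y,\boldsymbol z$ indexed by a set $V$ of $n$ elements, and write $x(X):=\sum_{i\in X}x_i$, with $y(X)$ and $z(X)$ defined likewise. Throughout, $\boldsymbol x$ and $\boldsymbol y$ are nonnegative, and $h$ is a real-valued nondecreasing convex function on $[0,x(V)]$. Our subject is the minimization of

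$$f(X):=z(X)-y(X)\,h(x(X))\qquad(X\subseteq V).\tag{1}$$

Arithmetic operations, comparisons, and evaluations of $h$ are counted at unit cost. The problem comes from testing performance targets in a multiclass M/M/1 queue (see Section 2).

The function $f$ is submodular [10, Appendix], so the general algorithms of Grötschel, Lovász, and Schrijver [8], Schrijver [13], and Iwata, Fleischer, and Fujishige [11] minimize it in strongly polynomial time. The recent randomized algorithm of Ene and Nguyen [5] takes $O(n^2\log n)$ function evaluations and $O(n^3\log^{O(1)}n)$ further operations.

Itoko and Iwata [10] did much better for (1), under the additional assumption that $\boldsymbol z$ and $h$ are nonnegative. Their main theorem [10, Theorem 3.4] states that some minimizer of $f$ has the form

$$S^+(\alpha,\beta):=\{\,i\in V\mid \alpha x_i+\beta y_i-z_i>0\,\}\qquad(\alpha,\beta\in\mathbb R).\tag{2}$$

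They prove it by decomposing the lower faces of a three-dimensional zonotope along chains of subsets. They then identify the sets (2) with the cells of a line arrangement, and visit all the cells by the topological sweep of Edelsbrunner and Guibas [4]. This gives a minimizer in $O(n^2)$ time and $O(n)$ space. Theirs is the closest earlier work, and we know of no simpler published proof.

We obtain both results without this geometry. Start with $X=\emptyset$, and repeatedly add to $X$ an outside element with the smallest ratio

$$\frac{z_i-h(x(X))\,y_i}{x_i}.$$

We show that this process passes through every inclusionwise minimal minimizer of $f$. The same induction shows that such a minimizer has the form (2). The time bound is simply that of $n$ linear scans. The proof is self-contained and does not use submodularity.

Several ingredients have precedents. Federgruen and Groenevelt [7] minimize $z(X)-h(x(X))$ by sorting the fixed ratios $z_i/x_i$, and our rule is an adaptive version of theirs. Using a supporting line to derive a threshold structure is a standard device, and structures of this kind for concave partitioning problems go back at least to Chakravarty, Orlin, and Rothblum [2]. Indices recomputed after each selection also appear, for linear optimization, in the adaptive greedy algorithm studied by Bertsimas and Niño-Mora [1]. Our contribution is the rule above and the proof that it finds a minimizer of (1).

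The paper proceeds as follows. Section 2 recalls the queueing application. Section 3 states the algorithm, Section 3.1 proves the one lemma we need, and Section 3.2 deduces the theorem of Itoko and Iwata. Section 3.3, which is not part of that proof, reduces the running time to $O(n\log n)$.

## 2 Multiclass Queueing Systems

This section describes what the greedy rule does in the queueing setting. Nothing in it is needed for the proofs.

### 2.1 Preemptive M/M/1

A single server handles the job classes in $V$ and may interrupt a job in service. Class $i$ has Poisson arrivals of rate $\lambda_i>0$ and exponential service times of rate $\mu_i>0$. Put $\rho_i:=\lambda_i/\mu_i$. A vector $\boldsymbol s$ is *achievable* if, under some control policy, the mean time in the system is $s_i$ for every class $i$. We quote the characterization of Coffman and Mitrani in the form used in [10].

**Theorem 2.1 ([3])** Suppose $\rho(V)<1$. Then $\boldsymbol s$ is achievable if and only if

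$$\sum_{i\in X}\rho_i s_i\ \ge\ \frac{\sum_{i\in X}\rho_i/\mu_i}{1-\rho(X)},\qquad\forall X\subseteq V.\tag{3}$$

If the server may not idle while jobs are present, one also requires equality for $X=V$, which takes $O(n)$ time to check.

The question of testing (3) efficiently goes back to Federgruen and Groenevelt [6]. As observed in [10], condition (3) says that $f\ge0$ for the data $x_i=\rho_i$, $y_i=\rho_i/\mu_i$, $z_i=\rho_is_i$, and $h(t)=1/(1-t)$. For these data our ratio becomes

$$s_i-\frac{1}{\mu_i\,(1-\rho(X))}.$$

Thus one orders the classes by repeatedly taking a remaining class for which this difference is smallest. By Theorem 3.2 below, it suffices to test (3) for the $n$ nonempty initial segments of that order.

### 2.2 Nonpreemptive M/G/1

Without preemption, the corresponding test amounts to minimizing a function of the form $z(X)-h(x(X))$, and a single sort by $z_i/x_i$ suffices [7].

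That order can fail for (1). Take $h(t)=t$ and three elements with $(x_i,y_i,z_i)=(2,0,0)$, $(1,0,3)$, $(1,2,4)$. The unique minimizer is $\{1,3\}$, with value $-2$, while sorting gives the order $1,2,3$. Our rule also takes element 1 first. The ratios of elements 2 and 3 then become $3$ and $0$, so it takes element 3 next.

## 3 Greedy Approach

For $i\in V$ and $\beta\in\mathbb R$, define

$$r_i(\beta):=\frac{z_i-\beta y_i}{x_i}.$$

When $x_i=0$, we read this as $-\infty$ if the numerator is negative and as $+\infty$ otherwise. With this convention, for all real $\alpha$ and $\beta$,

$$i\in S^+(\alpha,\beta)\iff r_i(\beta)<\alpha.\tag{4}$$

**Algorithm Greedy**

1. Put $X_0:=\emptyset$.
2. For $k=0,\dots,n-1$, choose $i\in V\setminus X_k$ minimizing $r_i\big(h(x(X_k))\big)$, with ties broken arbitrarily, and put $X_{k+1}:=X_k\cup\{i\}$.
3. Return a set among $X_0,\dots,X_n$ with the smallest value of $f$.

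### 3.1 Minimal Minimizers

Fix an inclusionwise minimal minimizer $M$ of $f$. The next lemma provides a threshold $\alpha$ that separates, at every proper subset of $M$, some missing element of $M$ from all the elements outside $M$. The algorithm does not need to know $\alpha$.

**Lemma 3.1** There is a real number $\alpha$ such that the sets $T(X):=S^+\big(\alpha,h(x(X))\big)$ satisfy

(a) $T(X)\subseteq T(M)\subseteq M$ for every $X\subseteq M$;

(b) $T(X)\setminus X\neq\emptyset$ for every $X\subsetneq M$.

*Proof.* Put $a:=x(M)$. By convexity, each quotient $(h(t)-h(a))/(t-a)$ with $t<a$ is at most each one with $t>a$. Only finitely many values $t=x(X)$ occur, so some real $\sigma$ lies weakly between the two groups of quotients for these values (either group may be empty). That is,

$$h(x(X))-h(x(M))\ \ge\ \sigma\,\big(x(X)-x(M)\big),\qquad\forall X\subseteq V.$$

Set $\alpha:=\sigma\,y(M)$. For any $X\subseteq V$, writing $\beta:=h(x(X))$ and using $y(M)\ge0$, we have

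$$\begin{aligned}
f(X)-f(M)&=z(X)-z(M)-\beta\big(y(X)-y(M)\big)-y(M)\big(h(x(X))-h(x(M))\big)\\
&\le z(X)-z(M)-\beta\big(y(X)-y(M)\big)-\alpha\big(x(X)-x(M)\big)\\
&=\sum_{i\in M\setminus X}(\alpha x_i+\beta y_i-z_i)-\sum_{i\in X\setminus M}(\alpha x_i+\beta y_i-z_i).
\end{aligned}\tag{5}$$

Since $\boldsymbol x,\boldsymbol y\ge0$ and $h$ is nondecreasing, $X\subseteq Y$ implies $T(X)\subseteq T(Y)$. This gives the first inclusion in (a). For the second, take $j\notin M$ and apply (5) to $X=M\cup\{j\}$. The left side is nonnegative, so $\alpha x_j+\beta y_j-z_j\le0$. Hence $j\notin T(M\cup\{j\})$, and therefore $j\notin T(M)$.

If $X\subsetneq M$, the left side of (5) is positive by the minimality of $M$, and the second sum is empty. Some term of the first sum is then positive, which proves (b). □

### 3.2 Finding a Minimizer

We now prove the structural and algorithmic results of [10] together.

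**Theorem 3.2** Let $\boldsymbol x,\boldsymbol y\ge0$, let $\boldsymbol z$ be arbitrary, and let $h:[0,x(V)]\to\mathbb R$ be nondecreasing and convex. Every inclusionwise minimal minimizer $M$ of $f$ satisfies

$$M=X_{|M|}\qquad\text{and}\qquad M=S^+(\alpha,\beta)\ \text{ for some }\alpha,\beta\in\mathbb R.$$

In particular, the minimum of $f$ is attained by a set of the form (2). Algorithm Greedy finds a minimizer in $O(n^2)$ time and $O(n)$ space, with $n+1$ evaluations of $h$.

*Proof.* Take $\alpha$ and $T$ from Lemma 3.1. We show by induction that $X_k\subseteq T(M)$ for $k=0,\dots,|M|$. This is clear for $k=0$.

Suppose it holds for some $k<|M|$. Then $X_k\subsetneq M$ by (a). By (b) and (4), some element outside $X_k$ has ratio less than $\alpha$ in iteration $k$. The chosen element has the smallest ratio, so its ratio is also less than $\alpha$. By (4) and (a), it belongs to $T(X_k)\subseteq T(M)$. This completes the induction.

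We now have $X_{|M|}\subseteq T(M)\subseteq M$. Since $X_{|M|}$ has $|M|$ elements, all three sets coincide, which proves both equalities.

The algorithm stores the order of selection and keeps the running sums $x(X_k)$, $y(X_k)$, $z(X_k)$. One evaluation of $h$ gives $f(X_k)$, and one scan of $V\setminus X_k$ gives the next element. The stated bounds follow. □

### 3.3 Acceleration by Dynamic Convex Hulls

The scans can be replaced by queries to a standard data structure, as Hershberger and Suri [9] did for a scheduling problem with linear penalties. We use the following result of Jacob and Brodal.

**Theorem 3.3 ([12, Theorem 1])** A set of at most $n$ points in the plane can be maintained in $O(n)$ space under insertions and deletions, each in $O(\log n)$ amortized time, so that a point maximizing a given linear function can be found in $O(\log n)$ time.

**Corollary 3.4** Under the assumptions of Theorem 3.2, a minimizer of $f$ can be found in $O(n\log n)$ time and $O(n)$ space.

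*Proof.* Represent each remaining element with $x_i>0$ by the point $p_i:=(y_i/x_i,\ z_i/x_i)$, and store these points in the structure of Theorem 3.3. Coincident points are identified by an initial sort and stored once, with a list of their elements. A point is deleted when its list becomes empty. Since $-r_i(\beta)$ is the inner product of $p_i$ with $(\beta,-1)$, one query finds an element of smallest ratio in this group.

Keep the remaining elements with $x_i=0$ in a list sorted by increasing $\theta_i:=z_i/y_i$, where division by zero follows the same convention as before. For these elements, $r_i(\beta)=-\infty$ if $\theta_i<\beta$, and $r_i(\beta)=+\infty$ otherwise. Hence the head of the list has the smallest ratio in this group.

Each iteration of Greedy now compares at most two candidates and removes one. The total cost is that of the initial sorting and $O(n)$ operations on the data structure. □

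## 4 Conclusion

The theorem of Itoko and Iwata follows from inequality (5) and an induction along a single greedy chain. The number of candidate sets drops from $O(n^2)$ to $n+1$, and the achievability condition (3) can be tested in $O(n^2)$ time by plain scanning, or in $O(n\log n)$ time with a dynamic convex hull. Like the algorithm of [10], the method decides whether a target is achievable but does not construct a control policy that achieves it.
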